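# Existence and the Strong Law of Large Numbers for *k*-Means of Brownian Motion and Related Processes in the Uniform Norm

Claude

*Autonomous unpublished manuscript*

**Summary.** A continuous process $X$ is to be replaced by one of $k$ continuous functions, the error being a power of the uniform distance. In general no best choice of these functions exists. We prove that one exists for every $k$, and that the empirical choices approach the set of best choices a.s. in the uniform norm, for the following processes: uniformly elliptic Itô processes with bounded coefficients and a fixed starting point, fractional Brownian fields, the Brownian sheet, and continuous stationary Gaussian processes on $[0,1]$ with an eventually nonincreasing spectral density. Both conclusions fail for a certain law with a bounded positive density with respect to Wiener measure.

## 1. Introduction

A channel with $k$ states can carry a random curve only after the curve has been replaced by one of $k$ fixed curves. If the replacement must be accurate at every instant, the natural error is the uniform distance. One then wants to know whether a best set of $k$ curves exists, and whether it can be recovered from a sample.

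Let $T$ be a compact metric space and $C(T)$ the space of real continuous functions on $T$, with the uniform norm. Let $X$ be a $C(T)$-valued random variable (r.v.) with law $P$. For a finite set $H\subset C(T)$ put

$$W(H,P)=\int \Phi\Big(\min_{h\in H}\|x-h\|\Big)\,dP(x),\qquad V^k(P)=\inf_{\# H\le k}W(H,P). \tag{1}$$

Here $\Phi(s)=s^r$ with $r>0$, or more generally $\Phi$ is as in (2) below. A set attaining the infimum is a *$k$-mean*, or optimal quantizer, of $X$. The $k$-means of the empirical measure of a sample are the *empirical $k$-means*.

We consider the following processes.

**(A)** *Itô processes* $X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dB_s$, $0\le t\le1$, in $\mathbb R^d$. The point $X_0$ is fixed, $B$ is a vector Brownian motion, and $b,\sigma$ are progressively measurable with $|b|\le K$ and $K^{-1}I\le\sigma\sigma^{\mathsf T}\le KI$ for a constant $K$. The norm is $\max_i\sup_t|x_i(t)|$, so $T=[0,1]\times\{1,\dots,d\}$. No Markov property is assumed.

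**(B)** The *fractional Brownian field* of any index $\alpha\in(0,1)$ on $[0,1]^d$, and the *Brownian sheet* on $[0,1]^2$.

**(C)** *Signals in stationary Gaussian noise*, $X=\xi+G$ on $[0,1]$. The noise $G$ is a nonzero, centered, continuous Gaussian process with covariance $\int_0^\infty\cos(\lambda(t-s))f(\lambda)\,d\lambda$, where $f$ is nonincreasing on some half-line. The signal $\xi$ is independent of $G$, takes values in a compact subset of $C[0,1]$, and may be zero. This class includes Ornstein–Uhlenbeck, Matérn, squared-exponential and band-limited noise.

For these processes and every $k$ we prove that the $k$-means form a nonempty compact set. We also prove the Strong Law of Large Numbers (SLLN): a.s., every sequence of empirical $k$-means approaches that set in the uniform norm (Theorem 12). Uniqueness is neither assumed nor claimed. In class (A), for $\Phi(s)=s^r$ with $r\ge1$, the excess error is $O(n^{-1/2}\log^2 n)$ in probability (Proposition 13).

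The SLLN for $k$-means is due to Pollard [15] in $\mathbb R^d$ and to Cuesta and Matrán [3] in uniformly convex spaces. Later results in infinite dimensions include those of Pärna [14], Lember [12], Thorpe et al. [18] and, for $k=1$, Jaffe [9]. They rest on some form of weak compactness of balls, as do the existence theorems of Herrndorf [8] and of Graf, Luschgy and Pagès [7]. No argument of that kind can work in $C[0,1]$, where optimal quantizers need not exist [7]. The remedy in [7] is to admit discontinuous functions as centers.

The behaviour of $V^k$ in the uniform norm as $k\to\infty$ has been studied in detail for Gaussian processes and diffusions [5, 6, 13]. Yet we know of no earlier proof that $k$-means exist in this norm for $k\ge2$, even for Brownian motion.

Our argument uses the law of the process in place of the geometry of the space. Suppose that a limit of nearly optimal centers has a jump, and flatten it on a small set. This harms only paths that oscillate there by an amount comparable with the jump. It helps certain paths that have an arbitrarily small bump there, and these are exponentially more likely. For smooth processes narrow bumps are too unlikely, and we use very tall peaks instead. The final passage to the SLLN, by Skorohod representation and Fatou's lemma, is the method of [3].

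## 2. Notation and Preliminary Results

Random variables are defined on a probability space $(\Omega,\mathcal A,\mu)$. The support of $P$ is $S(X)$, and $V^k=V^k(P)$. We always assume that $\|X\|$ has moments of all orders, as it does in (A)–(C). The function $\Phi:\mathbb R^+\to\mathbb R^+$ is continuous, strictly increasing and unbounded, $\Phi(0)=0$, and for some $p>0$

$$\sup_{s\ge0}\frac{\Phi(s)}{(1+s)^p}<\infty,\qquad \inf_{s\ge0}\,(1+s)^p\big(\Phi(s+\eta)-\Phi(s)\big)>0\quad\text{for all }\eta>0. \tag{2}$$

The letters $c,C$ denote positive constants that may change from line to line.

A *profile* is a compact set $\Gamma\subset T\times\mathbb R$ whose sections $\Gamma(t)$ are all nonempty. We write $\Gamma(V)=\bigcup_{t\in V}\Gamma(t)$ and

$$\rho(x,\Gamma)=\max_{(t,a)\in\Gamma}|x(t)-a|,\qquad x\in C(T).$$

This quantity is 1-Lipschitz in $x$ and increases with $\Gamma$. It vanishes only when $\Gamma$ is the graph of $x$. A profile whose sections are singletons is the graph of a continuous function $h$, and then $\rho(x,\Gamma)=\|x-h\|$. We extend $W$ to finite families of profiles by using $\rho$ in (1). A profile is *minimal* if it contains no other profile. This is the familiar notion of a minimal upper semicontinuous compact-valued map; see [2].

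The following results are used without proof.

**Skorohod's Representation Theorem** [16]. If $Q_n\to Q$ weakly on a Polish space, there are r.v. $Y_n,Y$ with these laws such that $Y_n\to Y$ a.s.

**Insertion Theorem** [19]. If $f\le g$ are real functions on a metric space, $f$ upper and $g$ lower semicontinuous, then some continuous function lies between them.

**Poincaré–Miranda Theorem** [10]. A continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $i$, its $i$-th coordinate is $\le0$ on the lower $i$-th face and $\ge0$ on the upper one.

**Gaussian inequalities** [1, 11]. Let $G$ be a centered Gaussian r.v. in $C(T)$, with Cameron–Martin space $(E,|\cdot|_E)$. For $y\in E$ and $\eta>0$,

$$\mu\{\|G-y\|<\eta\}\ge e^{-|y|_E^2/2}\,\mu\{\|G\|<\eta\}>0. \tag{3}$$

If $\Delta$ is a separable, bounded, centered Gaussian process with variances at most $v$, then

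$$\mu\{\sup|\Delta|>\mathbb E\sup|\Delta|+z\}\le e^{-z^2/2v},\qquad z>0. \tag{4}$$

## 3. SLLN for *k*-Means in the Uniform Norm

Subsection A gives two criteria under which optimal profiles are graphs of continuous functions, and verifies them for (A)–(C). Subsection B draws the conclusions.

### A. Auxiliary Lemmata

The first lemma is a version, for profiles, of the enlargement of the space used in [7].

**Lemma 1.** a) *Let $Q_n\to Q$ weakly, and let $H_n=\{h_1^n,\dots,h_k^n\}$ satisfy $\limsup W(H_n,Q_n)<\infty$. There are a subsequence, a nonempty set $J\subset\{1,\dots,k\}$ and profiles $\Gamma_i$, $i\in J$, such that, along the subsequence, $\|x-h_i^n\|\to\rho(x,\Gamma_i)$ for all $x$ and all $i\in J$, and*

$$W(\{\Gamma_i:i\in J\},Q)\le\liminf W(H_n,Q_n).$$

b) *Every family $\mathcal G$ of at most $k$ profiles satisfies $W(\mathcal G,P)\ge V^k$.*

*Proof.* a) Pass to a subsequence along which, for each $i$, either $\|h_i^n\|\to\infty$ or $(h_i^n)$ is bounded and its graphs converge in the Hausdorff metric. Let $J$ be the set of indices of the second kind. The limits $\Gamma_i$ are profiles, and $\|x_n-h_i^n\|\to\rho(x,\Gamma_i)$ whenever $x_n\to x$. Now take a Skorohod representation of $(Q_n)$ and apply Fatou's lemma. This gives the inequality, and it gives $J\neq\emptyset$ because $\Phi$ is unbounded.

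b) Given a profile $\Gamma$ and $\delta>0$, take a finite partition of unity $(\theta_l)$ subordinate to balls of radius $\delta$ with centers $t_l$. Choose $a_l\in\Gamma(t_l)$ and put $h=\sum a_l\theta_l$. Then

$$\|x-h\|\le\rho(x,\Gamma)+\sup_{d(s,t)\le\delta}|x(s)-x(t)|,$$

and $\|h\|$ is bounded independently of $\delta$. Do this for each member of $\mathcal G$, let $\delta\to0$, and use dominated convergence. ∎

Part a) shows that empirical $k$-means exist. Apply it to a minimizing sequence for a fixed empirical measure, and assign each sample point $x_l$ to a nearest profile, at distance $r_l$. For each nonempty cluster, the continuous function $\max_l(x_l-r_l)$ is within $r_l$ of every $x_l$ in that cluster.

Call a family of at most $k$ profiles *optimal* if its value of $W(\cdot,P)$ is $V^k$.

**Lemma 2.** *Let $S(X)$ be infinite and let $\Gamma_1,\dots,\Gamma_m$, $m\le k$, be optimal. Then $m=k$, and for every $j$ there is $x\in S(X)$ with $\rho(x,\Gamma_j)<\rho(x,\Gamma_i)$ for all $i\ne j$.*

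*Proof.* If $m<k$, choose $x\in S(X)$ whose graph is not in the family. Adding this graph lowers the integrand on a neighbourhood of $x$, which contradicts Lemma 1b). If the second assertion failed, we could delete $\Gamma_j$ without changing $W$, which contradicts the first. ∎

**Lemma 3.** a) *Every profile contains a minimal profile.*

b) *If $\Gamma$ is minimal and $D$ is dense in $T$, then $\Gamma\cap(D\times\mathbb R)$ is dense in $\Gamma$.*

c) *If $\Gamma\ne\Gamma'$ are minimal, there are a nonempty open set $V$, numbers $a\in\mathbb R$ and $\gamma>0$, and a sign $\varepsilon$ such that*

$$\Gamma(V)\subset[a-\gamma,a+\gamma],\qquad \varepsilon(a-b)\ge3\gamma\quad\text{for all }b\in\Gamma'(V).$$

*Proof.* Part a) follows from compactness and Zorn's lemma. In b), the closure of the given set is a profile contained in $\Gamma$.

For c), let $O$ be a nonempty relatively open subset of a minimal profile. Its complement in the profile is compact and is not a profile. Hence, over some nonempty open subset of $T$, the profile lies entirely in $O$.

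By minimality $\Gamma\cap\Gamma'$ is not a profile. So for some $t$ the distance between $\Gamma(t)$ and $\Gamma'(t)$ is a positive number $5\gamma$. By compactness, $t$ has an open neighbourhood $V$ such that $\Gamma(V)$ and $\Gamma'(V)$ are at distance at least $3\gamma$. Choose $a\in\Gamma(t)$. By the preceding observation we can shrink $V$, possibly losing $t$, so that $\Gamma(V)\subset(a-\gamma,a+\gamma)$. We can then shrink it again so that $\Gamma'(V)$ lies on one side of $a$. ∎

The next lemma compares the gain and the loss caused by changing one center on an open set.

**Lemma 4.** *Let $\Gamma_1,\dots,\Gamma_k$ be optimal, $\Gamma=\Gamma_j$, and $x_0\in C(T)$. For a nonempty open set $U$ put*

$$\Gamma^U=\big(\Gamma\setminus(U\times\mathbb R)\big)\cup\{(t,x_0(t)):t\in\overline U\},\qquad L_U=\Big\{x:\sup_U|x-x_0|>\rho(x,\Gamma)\Big\}.$$

*Suppose that $\rho(x,\Gamma^U)\le s$ and $\min_i\rho(x,\Gamma_i)\ge s+\eta$ on a Borel set $F$, where $s\ge0$ and $\eta>0$. Then*

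$$\big(\Phi(s+\eta)-\Phi(s)\big)P(F)\le C\,P(L_U)^{1/2}, \tag{5}$$

*with $C$ independent of $U,F,s,\eta$.*

*Proof.* Replace $\Gamma$ by the profile $\Gamma^U$. Outside $L_U$ the integrand does not increase, and on $F$ it decreases by at least $\Phi(s+\eta)-\Phi(s)$. On $L_U$ it increases by at most $\Phi(\|x-x_0\|)$. By Lemma 1b) the total change is nonnegative. The Cauchy–Schwarz inequality gives (5). ∎

We now state the conditions on the law. Let $T_0\subset T$ be closed and nowhere dense, possibly empty. Let $C_0$ be the space of continuous functions vanishing on $T_0$.

**(I)** We have $X\in C_0$ a.s. There are a dense linear subspace $E$ of $C_0$, a norm $|\cdot|_E$ on it, and numbers $\pi(\eta)>0$ such that

$$\mu\{\|X-y\|<\eta\}\ge\pi(\eta)\,e^{-|y|_E^2}\qquad(y\in E,\ \eta>0).$$

Condition (I) implies $S(X)=C_0$. The next condition is designed for rough processes.

**(II)** Whenever $t_n\in T\setminus T_0$ and $t_n\to t_0\in T$, there are, for large $n$, open sets $U_n$, functions $\psi_n\in E$ and numbers $A_n\to\infty$ with the following properties.

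a) $0\le\psi_n\le1$, $\psi_n(t_n)=1$, $\psi_n\le\frac12$ off $U_n$, and $|\psi_n|_E\le A_n$.

b) For every $x\in C_0$, the oscillation $o_n(x)=\sup_{t\in U_n}|x(t)-x(t_0)|$ tends to $0$.

c) For every $h>0$ there is $\kappa>0$ such that $\mu\{o_n(X)>h\}\le e^{-\kappa A_n^2}$ for large $n$.

**Proposition 5.** *Under* (I) *and* (II)*, an optimal family of minimal profiles consists of graphs of functions in $C_0$.*

*Proof.* Suppose that a member $\Gamma=\Gamma_j$ is not such a graph. The functions $u(t)=\max\Gamma(t)$ and $l(t)=\min\Gamma(t)$ are upper and lower semicontinuous, respectively. Hence

$$h=\max\Big\{\max_T\frac{u-l}{2},\ \max_{T_0}\max(u,-l)\Big\}$$

is positive and is attained at some point $t_0$. The second term is omitted if $T_0=\emptyset$.

We first find a function at distance $h$ from $\Gamma$ and farther from the other profiles. By Lemma 2 there are $x_1\in C_0$ and $\gamma>0$ with $\rho(x_1,\Gamma_i)\ge\rho(x_1,\Gamma)+\gamma$ for $i\ne j$. Put $z=\rho(x_1,\Gamma)-h\ge0$.

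We have $u-h\le l+h$ everywhere and $u-h\le0\le l+h$ on $T_0$. Redefining both bounds as $0$ on $T_0$ preserves their semicontinuity. The Insertion Theorem therefore gives $x_2\in C_0$ between $u-h$ and $l+h$. Let $x_0\in C_0$ be the pointwise median of $x_1-z$, $x_2$ and $x_1+z$. Since $x_1+z\ge u-h$ and $x_1-z\le l+h$, the function $x_0$ lies between the same bounds. Also $\|x_0-x_1\|\le z$. Thus

$$\rho(x_0,\Gamma)=h,\qquad \rho(x_0,\Gamma_i)\ge h+\gamma\quad(i\ne j). \tag{6}$$

Either $u(t_0)-l(t_0)=2h$ and $x_0(t_0)$ is the midpoint of these two values, or $t_0\in T_0$ and $\max(u(t_0),-l(t_0))=h$. In both cases

$$\rho(x,\Gamma)\ge h+|x(t_0)-x_0(t_0)|\qquad(x\in C_0), \tag{7}$$

and there are $a\in\Gamma(t_0)$ and a sign $\varepsilon$ with $\varepsilon(x_0(t_0)-a)=h$. By Lemma 3b), choose $(t_n,a_n)\in\Gamma$ converging to $(t_0,a)$ with $t_n\notin T_0$. Take $U_n,\psi_n,A_n$ from (II). We apply Lemma 4 with $x_0$ and $U_n$.

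*The loss.* If $x\in L_{U_n}\cap C_0$, then (7) gives $o_n(x)>h-o_n(x_0)$. By (II b) and (II c), there is $\kappa>0$ with $P(L_{U_n})\le e^{-\kappa A_n^2}$ for large $n$.

*The gain.* Fix $0<\eta<\min(h,\gamma)/15$ with $128\eta^2<\kappa/2$, and let

$$F_n=\{x:\|x-x_0-8\eta\varepsilon\psi_n\|<\eta\}.$$

Approximate $x_0$ within $\eta/2$ by a fixed element of $E$. Then (I) gives $P(F_n)\ge c\,e^{-128\eta^2A_n^2}$, with $c$ independent of $n$.

For $x\in F_n$ we have $\|x-x_0\|\le9\eta$, and $|x-x_0|\le5\eta$ off $U_n$. By (6),

$$\rho(x,\Gamma^{U_n})\le h+5\eta,\qquad \rho(x,\Gamma_i)\ge h+\gamma-9\eta\ge h+6\eta\quad(i\ne j).$$

For large $n$ we also have

$$\rho(x,\Gamma)\ge\varepsilon(x(t_n)-a_n)\ge(h-\eta)+8\eta-\eta=h+6\eta.$$

Thus (5), with $s=h+5\eta$, gives $c\,e^{-128\eta^2A_n^2}\le Ce^{-\kappa A_n^2/2}$. This is impossible as $n\to\infty$. ∎

For smooth processes, a narrow bump can be much less likely than a steep slope, and (II) is not available. We then use an additional fact: a path harmed by the change must be steep at a point where its absolute value is almost maximal.

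**(III)** We have $T=[0,1]$, $T_0=\emptyset$, and $\|y\|\le C|y|_E$ on $E$. For each $t_0$, with $U_\delta=\{t\in T:|t-t_0|<\delta\}$, the following hold.

a) For $\varphi\in C^2[0,1]$ and $\epsilon>0$, some $y\in E$ satisfies $|y(t)-\varphi(t)|\le\epsilon(t-t_0)^2$ on $T$.

b) There are $D_\delta\in E$ and numbers $A_\delta\to\infty$, as $\delta\to0$, with $D_\delta(t_0)=0$, $D_\delta\ge0$, $D_\delta\ge1$ off $U_\delta$, and $|D_\delta|_E\le A_\delta$.

c) For all $h,M>0$ there is $\kappa>0$ such that, for small $\delta$, the following event has probability at most $e^{-\kappa A_\delta^2}$: for some $t\in U_\delta$ and some sign $\varepsilon$,

$$\varepsilon(X(t)-X(t_0))>h\quad\text{and}\quad\varepsilon X(t)\ge\|X\|-M. \tag{8}$$

**Proposition 6.** *Under* (I) *and* (III)*, an optimal family of minimal profiles consists of graphs of continuous functions.*

*Proof.* Suppose that a member $\Gamma=\Gamma_j$ has $l=\min\Gamma(t_0)<u=\max\Gamma(t_0)$ for some $t_0$. Put $h=(u-l)/2$ and $\tau=t-t_0$. Choose $M$ so that all the profiles lie in $T\times[-M,M]$. We apply Lemma 4 with $U_\delta$ and the constant function $x_0=l+h$.

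*The loss.* We have $\rho(x,\Gamma)\ge h+|x(t_0)-x_0|$ and $\rho(x,\Gamma)\ge\|x\|-M$. So every $x\in L_{U_\delta}$ satisfies (8), with $2M$ in place of $M$. Hence there is $\kappa>0$ with $P(L_{U_\delta})\le e^{-\kappa A_\delta^2}$ for small $\delta$.

*The gain.* We construct a path with a tall peak at $t_0$. It has $k-1$ further peaks, which keep it away from the other profiles.

The profiles are distinct by Lemma 2. For $i\ne j$, take $V_i,a_i,\gamma_i,\varepsilon_i$ from Lemma 3c), applied to $\Gamma$ and $\Gamma_i$. Shrink the $V_i$ to disjoint nondegenerate closed intervals that miss $t_0$. Let $V_0$ be a neighbourhood of $t_0$ disjoint from them.

For $i=0$ and for $i\ne j$, choose a $C^2$ function $\chi_i\ge0$ supported in $V_i$, with maximum $1$. We require also that $\chi_0(t_0)=1$ and $\chi_0\le1-\tau^2$. By (III a) there are $\varphi_i\in E$ with $|\varphi_i-\chi_i|\le\tau^2/(20k)$. These functions are now fixed.

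Let $\eta>0$ satisfy $3\eta\le h$ and $3\eta\le\gamma_i$ for all $i\ne j$. Choose $R_0=R_0(\eta)>0$ so large that every $R\ge R_0$ satisfies, with $s_0=R-l$,

$$\begin{gathered}
b+0.9R\tau^2\ge l-\eta\quad\text{for all }(t,b)\in\Gamma,\\
R/5+M\le s_0-3\eta,\qquad 0.7R\le s_0-2\gamma_i+\varepsilon_ia_i\le1.8R\quad(i\ne j).
\end{gathered} \tag{9}$$

The first requirement can be met because $\Gamma$ is compact. Take $R=R_0+40\eta\|D_\delta\|$ and put

$$y=R\varphi_0+\sum_{i\ne j}\beta_i\varepsilon_i\varphi_i-4\eta D_\delta,\qquad \beta_i\in[R/2,2R].$$

Then $y$ differs from $R\chi_0+\sum_{i\ne j}\beta_i\varepsilon_i\chi_i$ by at most $R/5$. Moreover,

$$y(t_0)=R,\qquad y\le R-0.9R\tau^2-4\eta D_\delta\quad\text{on }V_0. \tag{10}$$

The quantity $\max_{V_i}\varepsilon_iy$ depends continuously on the coefficients and is within $R/5$ of $\beta_i$. By (9) and the Poincaré–Miranda Theorem, we can choose the coefficients so that

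$$\max_{V_i}\varepsilon_i(y-a_i)=s_0-2\gamma_i\qquad(i\ne j). \tag{11}$$

Now (10) gives $\rho(y,\Gamma)\ge s_0$, and (11) gives $\rho(y,\Gamma_i)\ge s_0+\gamma_i$ for $i\ne j$.

We claim that $\rho(y,\Gamma^{U_\delta})\le s_0-3\eta$ once $\overline U_\delta\subset V_0$. Let $(t,b)\in\Gamma^{U_\delta}$.

- If $t\in\overline U_\delta$ and $b=l+h$, then $y(t)-b\le s_0-h$.
- If $t\in V_0\setminus U_\delta$ and $b\in\Gamma(t)$, then $y(t)-b\le s_0-3\eta$, by (9) and (10).
- If $t\in V_i$ with $i\ne0$, then $\varepsilon_i(y(t)-b)\le s_0-\gamma_i$, by (11).

In these three cases the difference with the opposite sign is at most $R/5+M$. For all other $t$, we have $|y(t)-b|\le R/5+M$. By (9), the claim follows.

So Lemma 4 applies to $F=\{x:\|x-y\|<\eta\}$, with $s=s_0-2\eta$. We have

$$R+|y|_E\le C(\eta)+C_1\eta A_\delta,$$

where $C_1$ depends on neither $\eta$ nor $\delta$. Conditions (2) and (I), together with (5), yield for small $\delta$

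$$c(\eta)\,A_\delta^{-p}\,e^{-2C_1^2\eta^2A_\delta^2}\le Ce^{-\kappa A_\delta^2/2}.$$

Fix $\eta$ with $2C_1^2\eta^2<\kappa/2$ and let $\delta\to0$. This is a contradiction. ∎

**Proposition 7.** *Assume* (I)*, and either* (II) *or* (III)*. Let $P_n\to P$ weakly, and let $H_n$ be sets of at most $k$ functions with $\limsup W(H_n,P_n)\le V^k$. Then every subsequence of $(H_n)$ has a further subsequence converging, element by element in the uniform norm, to a $k$-mean of $X$. The limit consists of $k$ distinct functions in $C_0$.*

*Proof.* We first remove the assumption of minimality. Let $\Gamma_1,\dots,\Gamma_k$ be optimal, and choose a minimal profile inside each. The new family is optimal by Lemma 1b). By Lemma 2 and Proposition 5 or 6, it consists of the graphs of distinct functions $h_1,\dots,h_k\in C_0=S(X)$.

The continuous functions $\min_i\|x-h_i\|\le\min_i\rho(x,\Gamma_i)$ have the same $\Phi$-integral. They therefore agree on $S(X)$. Taking $x=h_j$ shows that some $\Gamma_i$ is the graph of $h_j$. Since the $h_j$ are distinct, these graphs exhaust the family.

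Now apply Lemma 1a) to a subsequence of $(H_n)$, listing each $H_n$ with repetitions if necessary. The limiting family is optimal, and it has $k$ members by Lemma 2. So $\Gamma_i$ is the graph of a function $h_i\in C_0$, and $\|h_i-h_i^n\|\to\rho(h_i,\Gamma_i)=0$. ∎

It remains to check the conditions. The first verification follows the classical proof of the support theorem for nondegenerate diffusions; compare [17].

**Lemma 8.** *A process of class* (A) *with $X_0=0$ satisfies* (I) *and* (II)*.*

*Proof.* Take $T_0=\{0\}\times\{1,\dots,d\}$. Let $E$ consist of the absolutely continuous paths $y$ with $y(0)=0$ and $|y|_E^2=2K\int|y'|^2<\infty$.

Given $y\in E$, put $a=\sigma\sigma^{\mathsf T}$ and $\theta=\sigma^{\mathsf T}a^{-1}(y'-b)$. Then $\int|\theta|^2\le q:=|y|_E^2+2K^3$. Define

$$d\nu=\exp\Big(\int_0^1\theta\cdot dB-\tfrac12\int_0^1|\theta|^2\,dt\Big)\,d\mu.$$

The second moment of this density is at most $e^q$. By Girsanov's theorem, $N=X-y$ is a continuous $\nu$-martingale with quadratic variation $\int a\,dt$.

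Let $w=\eta^2-|z|^2$ and $g(z)=w^2$. For $|z|\le\eta$,

$$\tfrac12\operatorname{tr}(a\nabla^2g)=4z^{\mathsf T}az-2w\operatorname{tr}a\ \ge\ 4(\eta^2-w)/K-2dKw\ \ge\ -\Lambda g,$$

with $\Lambda>0$ depending only on $\eta,K,d$. Hence $e^{\Lambda t}g(N_t)$, stopped when $|N|$ reaches $\eta$, is a bounded $\nu$-submartingale. Comparing times $0$ and $1$ gives $\nu\{\sup|N|<\eta\}\ge e^{-\Lambda}$. By the Cauchy–Schwarz inequality, $\mu\{\|X-y\|<\eta\}\ge e^{-2\Lambda-q}$. This is (I).

For (II) we may work in one coordinate and regard $t_n>0$ and $t_0$ as times. Fix a smooth function $\psi$ supported in the unit ball, with $0\le\psi\le1=\psi(0)$. Put

$$\delta_n=\min(|t_n|,\,|t_n-t_0|+1/n),\quad U_n=\{t:|t-t_n|<\delta_n\},\quad \psi_n(t)=\psi\Big(\frac{t-t_n}{\delta_n}\Big), \tag{12}$$

and let $\psi_n$ vanish in the other coordinates. Then $\psi_n(0)=0$ and $|\psi_n|_E\le A_n:=C\delta_n^{-1/2}$. For large $n$, the set $U_n$ lies within $2\delta_n$ of $t_0$. Finally, the exponential martingale inequality shows that the oscillation of a coordinate on an interval of length at most $\delta$ satisfies

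$$\mu\{\operatorname{osc}>z\}\le2e^{-z^2/(32K\delta)}\qquad(z\ge2K\delta). \tag{13}$$

This gives (II c). ∎

**Lemma 9.** *The processes of class* (B) *satisfy* (I) *and* (II)*.*

*Proof.* Let $E$ be the Cameron–Martin space. Once $E$ is known to be dense in $C_0$, condition (I) follows from (3). Condition (II b) gives $\mathbb E\,o_n(X)\to0$ by dominated convergence. So, by (4), condition (II c) follows from

$$\sup_{t\in U_n}\operatorname{Var}(X(t)-X(t_0))\le CA_n^{-2}. \tag{14}$$

For the fractional field, $T_0=\{0\}$ and $\operatorname{Var}(X(t)-X(s))=|t-s|^{2\alpha}$. By the spectral representation, $E$ contains the restriction of every $y\in C_c^\infty(\mathbb R^d)$ with $y(0)=0$, and

$$|y|_E^2\le C\int|\hat y(\lambda)|^2|\lambda|^{2\alpha+d}\,d\lambda.$$

Hence $E$ is dense in $C_0$. The choice (12) satisfies (II a), (II b) and (14), with $A_n=C\delta_n^{-\alpha}$.

For the sheet, $T_0$ is the union of the two axes and $|y|_E=\|\partial_1\partial_2y\|_{L^2}$. Again $E$ is dense in $C_0$. Write $t_n=(a_n,b_n)$ and $\zeta(z)=(1-|z|)^+$. If $t_0\in T_0$, take

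$$U_n=T\cap\big([0,2a_n)\times[0,2b_n)\big),\qquad\psi_n(s,t)=\zeta(s/a_n-1)\,\zeta(t/b_n-1),$$

and $A_n=2(a_nb_n)^{-1/2}$. If $t_0\notin T_0$, let $U_n$ be the open square in $T$ centered at $t_n$ with half-side $\delta_n=|t_n-t_0|+1/n$. Take $A_n=C\delta_n^{-1/2}$ and

$$\psi_n(s,t)=\tfrac12\zeta\Big(\frac{s-a_n}{\delta_n}\Big)\min\Big(\frac t{b_n},1\Big)+\tfrac12\min\Big(\frac s{a_n},1\Big)\zeta\Big(\frac{t-b_n}{\delta_n}\Big).$$

In both cases (II a) and (II b) hold. The variances in (14) are at most $4a_nb_n$ and $C\delta_n$, respectively. ∎

**Lemma 10.** *The processes of class* (C) *satisfy* (I) *and* (III)*.*

*Proof.* Let $E$ be the Cameron–Martin space of $G$; it embeds continuously in $C[0,1]$. Fix $t_0$. Put $\tau=t-t_0$, except that $\tau=1-t$ when $t_0=1$. By the spectral representation,

$$\Big|\int_0^\infty(g_1\cos\lambda\tau+g_2\sin\lambda\tau)\,d\lambda\Big|_E^2\le\int_0^\infty\frac{g_1^2+g_2^2}{f}\,d\lambda, \tag{15}$$

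and the function on the left belongs to $E$ whenever the right side is finite. Here $0/0=0$.

*Conditions* (III a) *and* (I). In (15), take for $g_1$ or $g_2$ the restriction of $f$ to a bounded Borel set. Suppose that a continuous linear functional $\ell$ on $C^2[0,1]$ annihilates all the resulting functions. Then the entire function $\lambda\mapsto\ell(e^{i\lambda\tau})$ vanishes a.e. on $\{f>0\}$, hence identically. So $\ell$ annihilates the polynomials, and $\ell=0$.

Thus $E\cap C^2$ is dense in $C^2$. By adding small multiples of two fixed elements of $E\cap C^2$, we can make the approximations match the value and the first derivative at $t_0$. Taylor's formula gives (III a).

In particular, $E$ is dense in $C[0,1]$. Choose $y_1\in E$ with $\mu\{\|\xi-y_1\|<\eta/2\}>0$. Independence and (3) give

$$\mu\{\|X-y\|<\eta\}\ge c(\eta)\,e^{-|y-y_1|_E^2/2},$$

which implies (I).

*Condition* (III b). Put $m=2$ if $0<t_0<1$, and $m=1$ at the endpoints. Let

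$$\Psi(z)=\int_{1/2}^1(1-\cos sz+\theta\sin sz)\,ds.$$

For $\theta=0$ we have $\Psi(z)\ge c\min(1,|z|)^2$ on $\mathbb R$, since $\Psi$ is positive off $0$, quadratic at $0$, and tends to $1/2$ at infinity. It follows that, for a small fixed $\theta\in(0,1)$, $\Psi(z)\ge c\min(1,z)$ for $z\ge0$. We use $\theta=0$ when $m=2$ and this positive value when $m=1$.

Choose $\lambda_0>0$ and a measure $\nu$ such that $f(\lambda)=\nu((\lambda,\infty))$ for a.e. $\lambda>\lambda_0$. Define

$$w(\lambda)=\min(1,\lambda\delta)^m,\qquad v=\delta^{2m}+\int_{\Lambda>2\lambda_0}\Lambda\,w(\Lambda)^2\,d\nu(\Lambda).$$

Since $f$ is integrable, $v\to0$ as $\delta\to0$ by dominated convergence. Splitting the integral at $2\lambda_0$ and using Fubini's theorem gives

$$\int_0^\infty w^2f\,d\lambda\le Cv. \tag{16}$$

Now put

$$F(t)=\int_{\Lambda>2\lambda_0}\Lambda\,w(\Lambda)\Psi(\Lambda\tau)\,d\nu(\Lambda)=\int_0^\infty g(\lambda)(1-\cos\lambda\tau+\theta\sin\lambda\tau)\,d\lambda.$$

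Here $g(\lambda)$ is the integral of $w\,d\nu$ over $\{\Lambda:\max(\lambda,2\lambda_0)<\Lambda<2\lambda\}$. Hence $0\le g\le4wf$ a.e. By (16),

$$\int g^2/f\le Cv,\qquad I:=\int g\le C\sqrt v.$$

The space $E$ need not contain the constants, so $F$ needs a correction. By (III a), there are $e,q\in E$, independent of $\delta$, with $e(t_0)=1$, $e\ge1$, $q(t_0)=0$ and $q\ge|\tau|^m$. By (15), the function

$$\widetilde D=F+I(e-1)+\delta^mq$$

belongs to $E$ and has norm at most $C\sqrt v$. It is nonnegative and vanishes at $t_0$. The lower bound for $\Psi$ shows that $\widetilde D\ge cv$ when $|\tau|\ge\delta$. So $D_\delta=\widetilde D/(cv)$ satisfies (III b), with $A_\delta=Cv^{-1/2}$.

*Condition* (III c). At an endpoint, put $\Delta x(t)=x(t)-x(t_0)$. Then (8) implies $|\Delta X(t)|>h$.

At an interior point, fix an integer $N$ with $(N-2)h\ge M$. For small $\delta$ and $t\in U_\delta$, put

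$$\Delta x(t)=x(t_0+N\tau)-Nx(t_0+\tau)+(N-1)x(t_0).$$

Now (8) gives $\varepsilon\Delta X(t)<M-(N-1)h\le-h$. So again $|\Delta X(t)|>h$.

In both cases $|\Delta e^{i\lambda\cdot}|\le Cw(\lambda)$ on $U_\delta$. By (16), the variances of $\Delta G$ on $U_\delta$ are at most $Cv$. Also $\mathbb E\sup_{U_\delta}|\Delta G|\to0$ by continuity, and $\sup_{U_\delta}|\Delta\xi|\to0$ uniformly, by equicontinuity. Inequality (4) bounds the probability of (8) by $e^{-c/v}$, as required. ∎

### B. SLLN Theorems

Let $X_1,X_2,\dots$ be independent r.v. with law $P$. Let $P_n^\omega$ be the empirical measure of $X_1(\omega),\dots,X_n(\omega)$. Write $\mathcal M^k$ for the set of $k$-means of $X$, and $d_H$ for the Hausdorff distance induced by the uniform norm.

**Theorem 11.** *Assume* (I)*, and either* (II) *or* (III)*. Then the following hold for every $k$.*

a) *The set $\mathcal M^k$ is nonempty and $d_H$-compact. Every $k$-mean consists of $k$ distinct functions in $S(X)$.*

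b) *For $\mu$-a.e. $\omega$, we have $V^k(P_n^\omega)\to V^k$, and every sequence of sets $H_n$ of at most $k$ functions with $W(H_n,P_n^\omega)-V^k(P_n^\omega)\to0$ satisfies*

$$\min_{H\in\mathcal M^k}d_H(H_n,H)\longrightarrow0. \tag{17}$$

*Proof.* For a), apply Proposition 7 with $P_n=P$, first to a minimizing sequence and then to an arbitrary sequence in $\mathcal M^k$.

For b), fix $H_0\in\mathcal M^k$. For a.e. $\omega$ we have $P_n^\omega\to P$ weakly and $W(H_0,P_n^\omega)\to V^k$. For these $\omega$, $\limsup V^k(P_n^\omega)\le V^k$. Lemma 1 gives $\liminf V^k(P_n^\omega)\ge V^k$. Proposition 7, applied to subsequences of $(H_n)$, gives (17). ∎

**Theorem 12** (Existence and Strong Law of Large Numbers in the uniform norm). *Let $X$ belong to class* (A)*,* (B) *or* (C)*, and let $\Phi$ be as in Section 2. For every $k$, the $k$-means of $X$ form a nonempty compact set. Almost surely, every sequence of empirical $k$-means satisfies* (17)*. In particular, if the $k$-mean is unique, the empirical $k$-means converge to it a.s. in the uniform norm.*

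*Proof.* In class (A), a translation reduces the problem to $X_0=0$. Now apply Lemmas 8–10 and Theorem 11. ∎

For Itô processes, a standard chaining argument adds a rate for the error.

**Proposition 13.** *Let $X$ belong to class* (A) *and let $\Phi(s)=s^r$, $r\ge1$. Uniformly over the choice of empirical $k$-means $H_n$,*

$$W(H_n,P)-V^k=O(n^{-1/2}\log^2n)\quad\text{in probability}.$$

*Proof.* By Theorem 12 there is an integer $M$ such that, a.s., all empirical centers eventually have norm at most $M$. It suffices to bound $\mathbb E\sup_H|W(H,P_n)-W(H,P)|$, the supremum being over sets of at most $k$ functions in that ball.

For $j\ge1$, divide $[0,1]$ into $4^j$ equal closed intervals, in each coordinate. Replace each $h\in H$ by the union of the sets $I\times\{a_I,b_I\}$, where $a_I$ and $b_I$ are the minimum and maximum of $h$ on the interval $I$, rounded to multiples of $2^{-j}$. This changes the distance from $x$ by at most $2^{-j}+\omega_j(x)$, where $\omega_j(x)$ is the largest oscillation of $x$ on these intervals. At most $e^{Cj4^j}$ families of profiles arise.

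By (13), the r.v. $\sup_j2^jj^{-1/2}\omega_j(X)$ has all moments. Let $\ell_H$ be the integrand in (1), and $\ell_H^j$ the integrand after replacement. There is therefore $F\in L^2(P)$, independent of $H$ and $j$, with

$$\ell_H^1\le F,\qquad|\ell_H-\ell_H^j|\le2^{-j}\sqrt j\,F.$$

For $N$ functions $g$ with $|g|\le\epsilon F$, symmetrization and Hoeffding's inequality give

$$\mathbb E\max_g\Big|\int g\,d(P_n-P)\Big|\le C\epsilon\|F\|_2\sqrt{\log(2N)/n}.$$

Apply this to the functions $\ell_H^1$ and to the increments $\ell_H^j-\ell_H^{j-1}$, $2\le j\le J$. The required expectation is at most

$$C\sum_{j\le J}\frac j{\sqrt n}+C2^{-J}\sqrt J.$$

Take $J=\lceil\log_4n\rceil$. ∎

Conditions (I)–(III) are preserved when $P$ is multiplied by a density bounded above and away from zero. The last example shows that the lower bound cannot be dropped. So Theorem 12 does not follow from the almost sure properties of the paths alone.

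**Example.** Let $k=1$ and $\Phi(s)=s^2$. We construct a law with a bounded, a.e. positive density with respect to Wiener measure $Q$ that has no 1-mean in $C[0,1]$.

Let $h^*$ be the indicator of $(\frac12,1]$, let $\Gamma$ be the closure of its graph, and write $\rho(x)=\rho(x,\Gamma)$. This distance is the largest of four quantities, given by the maximum and the minimum of $x$ on the two halves of $[0,1]$. So we can choose measurably one of the four extremal times, $\vartheta(x)$, and a sign $\varepsilon(x)$, such that

$$\rho=\varepsilon\,(x(\vartheta)-h^*(\vartheta))\qquad Q\text{-a.s.}$$

Each extremal time has an arcsine law. Hence the measures $A\mapsto\int_{\{\varepsilon=\pm1,\ \vartheta\in A\}}\rho\,dQ$ have Lebesgue densities $m_\pm$.

These densities are positive a.e. Indeed, given that a Brownian extremum on an interval occurs at an interior time $t$, the two pieces of path seen from the extremum are independent Brownian meanders [4]. The support of a meander consists of all nonnegative continuous paths starting at $0$. The conditional law therefore charges every neighbourhood of a path with a single tall spike at $t$. Near such a path, this extremum determines $\rho$.

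Let $P$ have density proportional to $\min(m_+,m_-)(\vartheta)/m_\varepsilon(\vartheta)$ with respect to $Q$. This ratio lies in $(0,1]$ a.s. By construction, $\int\rho\,\varepsilon\,\varphi(\vartheta)\,dP=0$ for every bounded Borel function $\varphi$. For continuous $h$ we have $\|x-h\|-\rho\ge\varepsilon\,(h^*-h)(\vartheta)$. Consequently

$$\int\|x-h\|^2\,dP\ge\int\rho^2\,dP+\int(\|x-h\|-\rho)^2\,dP.$$

By Lemma 1b), $V^1=\int\rho^2\,dP$. A 1-mean $h$ would therefore satisfy $\|x-h\|=\rho(x)$ for all continuous $x$ with $x(0)=0$.

Fix $t\in(0,1)$ with $t\ne\frac12$. Take $x=n\varphi$, where $\varphi\ge0$ is continuous, vanishes at $0$, and attains its maximum only at $t$. Letting $n\to\infty$ gives $h(t)=h^*(t)$. This is impossible for a continuous $h$, so no 1-mean exists.

Finally, $\limsup V^1(P_n^\omega)\le V^1$ a.s., by the ordinary strong law applied along a minimizing sequence. By Lemma 1a), any uniform limit point of the empirical 1-means would be a 1-mean. Hence, almost surely, they have no uniformly convergent subsequence.
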